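# The Super-Retrieval Capacity of Hebbian Networks with Non-monotonic Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ neurons that stores $p$ random binary patterns by Hebb's rule. With sign neurons, error-free recall is limited to $p=O(n/\log n)$. Simulations and mean-field calculations going back to 1993 indicate that a non-monotonic activation function can cancel the interference between patterns and give error-free recall up to a load $p/n$ between $0.3$ and $0.4$. This phenomenon is called super-retrieval. We prove that it occurs and that its threshold is exactly $1/2$. For every load below $1/2$, there is a bounded Lipschitz activation with which every pattern is recalled without error in time $O(\log n)$, from every fading cue with a small constant fraction of wrong bits. Above $1/2$, no activation admits a super-retrieval state. When the cue serves only as the initial state, we prove error-free recall for all loads up to $1/6$, which exceeds the classical value $0.138$. We also prove it for any fraction $\rho<1/2$ of random errors at loads up to $c(1-2\rho)^2$.

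## 1 Introduction

Associative memory is one of the basic models of learning in recurrent neural networks. Hebb's rule is its simplest learning rule: it is local, and it needs to see each pattern only once. Its weakness is that the stored patterns interfere with one another during recall.

We consider the standard setting. The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^n$, and the weights are
$$W_{ij}=\frac1n\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad W_{ii}=0 .$$
Given a cue $x\in\{\pm1\}^n$, the state $u\in\mathbb R^n$ evolves by
$$\dot u=-u+W\sigma(u)+h(t)\,x,\qquad u(0)=x, \tag{1}$$
and the output is $\operatorname{sign}(u)$. The activation $\sigma$ acts coordinatewise. The input strength is either $h\equiv0$ (an *instantaneous cue*) or $h(t)=(1-t/T)_+$ for a constant $T$ (a *fading cue*). In terms of the overlaps $m_\nu=\langle\xi^\nu,\sigma(u)\rangle/n$, the recurrent field is
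$$W\sigma(u)=m_\mu\xi^\mu+\sum_{\nu\ne\mu}m_\nu\xi^\nu-\frac pn\,\sigma(u). \tag{2}$$
When $\xi^\mu$ is being recalled, the middle term is called the *crosstalk*.

The classical theory takes $\sigma$ to be monotonic, and it gives the following picture.

- The network descends an energy function, which explains why it converges (Hopfield, 1982, 1984).
- The crosstalk acts as noise. Sign neurons recall without error only up to order $n/\log n$ patterns (McEliece et al., 1987). At a linear load a positive fraction of the bits is wrong, and recall is predicted to fail above $0.138n$ (Amit et al., 1985).

Morita (1993) found in simulations that a non-monotonic $\sigma$ raises the capacity to about $0.32n$ with the same weights. Yoshizawa et al. (1993) and Shiino and Fukai (1993) traced the improvement to equilibria in which the crosstalk vanishes. Following the latter, we call $u$ a **super-retrieval state** for $\xi^\mu$ if
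$$u=W\sigma(u),\qquad \operatorname{sign}(u)=\xi^\mu,\qquad m_\nu=0\ \text{ for all }\nu\neq\mu .$$
Without monotonicity the energy function is no longer available. Kabashima and Mimura (2025) point out that the earlier analyses treat only local stability and leave the recall dynamics and the basins of attraction open. Their own treatment is a mean-field calculation evaluated by simulation. We know of no published proof that (1) reaches a super-retrieval state from a corrupted cue at any positive load.

Our **main contributions** are the following.

- We first prove a deterministic convergence result (Theorem 3). It concerns a family of non-monotonic activations for which each pattern is represented by a polytope of equilibria. Under three geometric conditions and a restricted isometry condition, this polytope attracts a neighborhood of radius proportional to $\sqrt n$ at an exponential rate.

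- We then determine the capacity for random patterns. For every load below $1/2$, all patterns are recalled without error from all fading cues within a linear Hamming distance (Theorem 6). Above $1/2$, no activation has a super-retrieval state (Theorem 7).

- Lastly, we treat instantaneous cues, as in Morita's experiments. An explicit activation gives error-free recall at every load up to $1/6$ (Theorem 8). Another corrects any fraction $\rho<1/2$ of random errors when $p\le c(1-2\rho)^2n$ (Theorem 9). This removes the logarithm from the bound $(1-2\rho)^2n/(2\log n)$ of McEliece et al. (1987).

Our activations are piecewise linear, and their falling slope is tuned to the load, as in Yoshizawa et al. (1993). We make no claim about the particular smooth function that Morita simulated.

### 1.1 Related work

**Monotonic neurons.** Newman (1988) proved the existence of energy barriers around the patterns at a small linear load, and Komlós and Paturi (1988) proved convergence of the dynamics. At a linear load both results allow residual errors. Stojnic (2024) reviews and sharpens the constants, all of which are below $0.139$. The pseudo-inverse rule stores linearly many patterns exactly (Kanter and Sompolinsky, 1987), but it replaces Hebb's rule by a matrix inversion.

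**Non-monotonic neurons.** The closest work is Yoshizawa et al. (1993). They introduced a piecewise linear activation and described its equilibria geometrically. They obtained a capacity estimate of $0.398n$, together with an upper estimate of $0.5n$. Our activations and polytopes are adapted from theirs. Shiino and Fukai (1993) predicted super-retrieval by a self-consistent signal-to-noise analysis. Yanai and Amari (1996) obtained a capacity of order $n/\sqrt{\log n}$ for two-stage neurons. Kabashima and Mimura (2025) compute a capacity of about $0.36n$ for a discrete-time version of Morita's network.

**Techniques.** The use of the integral of a nonlinearity in a Lyapunov function comes from absolute stability theory (Popov, 1961). Our error bound combines Kashin representations (Lyubarskii and Vershynin, 2010) with the interior-point argument of Robinson (1975). The passage from Gaussian to sign matrices follows Korada and Montanari (2011); see also Oymak and Tropp (2018). In Section 5 we bound the inner product of the vector field with $u-u^*$ by letting a monotonic part dominate, and then trap the trajectory in a ball where the bound holds. Wu (2022) uses this scheme for a single non-monotonic neuron, extending Yehudai and Shamir (2020).

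## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\circ$ for the coordinatewise product. Let $\Xi$ be the $n\times p$ matrix whose columns are the patterns, and set
$$H=\Xi\Xi^T/p,\qquad J=H-I=(n/p)W .$$
Let $P$ be the orthogonal projection onto the range of $H$, let $P^\perp=I-P$, and let $H^+$ be the pseudo-inverse. For $S\subset[n]$, $\Xi_S$ consists of the rows in $S$, and $J_{SS}$ is a principal submatrix.

We assume that $p/n\to\alpha>0$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $\xi=\xi^\mu$ for the target pattern. The network **recalls $\xi$ in time $\tau$** if $\operatorname{sign}u(t)=\xi$ for all $t\ge\tau$ and $u(t)$ converges to a super-retrieval state for $\xi$.

We use the *plateau family* of activations
$$\sigma(z)=\frac np\big(\phi(z)-z\big). \tag{3}$$
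Here $\phi$ is odd, continuous and piecewise linear, and it equals $1$ on an interval $[b,B]$ with $0<b<1<B$. We need two versions.

- $\phi_{b,B}$ interpolates $(0,0),(b,1),(B,1)$ and has slope $1$ afterwards.
- $\phi_{b,B,\eta}$, for $0<\eta<1$, interpolates $(0,0)$, $(\frac b2,1-\frac{\eta b}2)$, $(b,1)$, $(B,1)$, $(B+\frac b2,1+\frac{\eta b}2)$ and has slope $1$ afterwards. Its plateau has two shoulders of slope $\eta$.

In both cases $\sigma$ is bounded and Lipschitz. On the positive axis it rises, falls through zero at $z=1$, and is eventually constant. Define
$$e=\phi(u)-\xi,\qquad d_i=\operatorname{dist}(\xi_iu_i,[b,B]),\qquad y_h=Pu-\xi+(1-h)H^+\xi .$$
We call $\{u:d(u)=0\}$ *the box*. Both versions of $\phi$ are nondecreasing and satisfy $c\,d_i\le|e_i|\le(2/b)\,d_i$. Substituting (3) into (1) gives
$$\dot u=-Hu+J\phi(u)+hx=-Hy_h+Je+h(x-\xi). \tag{4}$$

**Lemma 1.** *Suppose that $\Xi$ has rank $p$. For $h\in[0,1]$, let*
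$$K_h=\{u:\ d(u)=0,\ y_h(u)=0\}=\{u:\ b\le\xi_iu_i\le B\ \ \forall i,\ \ H(\xi-u)=(1-h)\xi\}.$$
*Then $\xi\in K_1$, and every point of $K_0$ is a super-retrieval state for $\xi$.*

*Proof.* The first claim is immediate. On $K_0$ we have $e=0$ and $y_0=0$, so $u$ is an equilibrium of (4) with $h=0$, and $\operatorname{sign}(u)=\xi$. The overlap vector $m=\Xi^T(\xi-u)/p$ satisfies $\Xi m=\xi$. Hence $m_\mu=1$ and the other overlaps vanish. ∎

Suppose that $h$ vanishes after a constant time and that $\operatorname{dist}(u(t),K_0)\le C\sqrt n\exp(-ct)$ from then on. All signs are correct once this distance is below $b$. The vector field is Lipschitz and vanishes on $K_0$, so $\|\dot u\|$ is integrable and $u(t)$ converges to a point of $K_0$. Such a bound therefore implies recall in time $O(\log n)$.

## 3 A General Result

In this section the patterns are deterministic.

**Assumption 1.** The following hold for some $\Lambda,\kappa\ge1$ and $\omega>0$.

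- **Spectrum:** $\Xi$ has rank $p$, and the nonzero eigenvalues of $H$ lie in $[1/\Lambda,\Lambda]$.
- **Spread:** $\sqrt n\|v\|\le\kappa\|v\|_1$ for every $v$ in the range of $H$.
- **Interior point:** there is $u^\circ\in K_0$ such that $1$ and all the numbers $\xi_iu_i^\circ$ lie in $[b+\omega,B-\omega]$.

The spread condition has a dual form. For $y$ in the range of $H$, the functional $\langle y,\cdot\rangle$ on that range has norm at most $\kappa\|y\|/\sqrt n$ with respect to $\ell_1$. By the Hahn–Banach theorem,
$$\text{there is } v\in\mathbb R^n\text{ with }Pv=y\text{ and }\|v\|_\infty\le\kappa\|y\|/\sqrt n. \tag{5}$$
This gives an error bound whose constant does not depend on the dimension.

**Proposition 2.** *Under Assumption 1, for all $u\in\mathbb R^n$ and $h\in[0,1]$,*
$$\operatorname{dist}(u,K_h)\le C\big(\|d(u)\|+\|y_h(u)\|\big),$$
*where $C$ depends only on $\kappa$ and $B/\omega$.*

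*Proof.* Let $u'$ be the point of the box nearest to $u$. Then $\|u'-u\|=\|d(u)\|$ and $\|y_h(u')\|\le\|d(u)\|+\|y_h(u)\|$. Choose $v$ by (5) with $Pv=-y_h(u')$.

Both $u'+v$ and $u_h^\circ=h\xi+(1-h)u^\circ$ satisfy $y_h=0$. The first violates each box constraint by at most $\|v\|_\infty$, and the second satisfies each with margin $\omega$. For $\tau=\|v\|_\infty/(\omega+\|v\|_\infty)$, the point $(1-\tau)(u'+v)+\tau u^\circ_h$ therefore lies in $K_h$. Its $\ell_\infty$ distance from $u'$ is at most $(1+B/\omega)\|v\|_\infty$. ∎

### 3.1 Convergence

Let $h:[0,\infty)\to[0,1]$ be Lipschitz, and allow any initial state $u(0)$. Put
$$N(t)=\operatorname{dist}(u(t),K_{h(t)})^2,\qquad F(t)=h(t)\|x-\xi\|+\sqrt n\,|\dot h(t)| .$$

**Intuition.** Near the critical load, $b$ must be small, so $\phi$ is steep near the origin and $N$ need not decrease. However, few neurons lie on the steep part, and the shoulders contribute little to $e$. Thus $e$ is nearly sparse. Since $J$ has zero diagonal, one expects its quadratic form to be small on sparse vectors. We exploit this by adding to $N$ the integral of the nonlinearity and the energy of an auxiliary damped oscillator driven by $Je$. Their large cross terms cancel exactly.

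**Theorem 3.** *Suppose that Assumption 1 holds. There is $\delta\in(0,1)$, depending only on $\Lambda,\kappa,b$, with the following property. Let $\phi=\phi_{b,B,\delta^2}$, and suppose that for some $s\in(0,\delta^2]$,*
$$\|J_{SS}\|\le\delta\quad\text{whenever }|S|\le2sn. \tag{6}$$
*Then there are $c_1,c,C>0$, depending only on $\Lambda,\kappa,b,B,\omega,s$, such that $N(0)+\sup_tF(t)^2\le c_1n$ implies*
$$N(t)\le C\exp(-ct)N(0)+C\int_0^t\exp(-c(t-t'))F(t')^2\,dt'\qquad\text{for all }t\ge0 .$$

The proof is in Appendix A.

## 4 Sharp Analysis for Random Patterns

We now verify the hypotheses of Theorem 3 for random patterns. All of them except the interior point condition hold at every load below $1$.

**Lemma 4.** *Let $\alpha\in(0,1)$. The spectrum and spread conditions hold w.h.p., with constants depending only on $\alpha$. For $\alpha\le1/4$, $\kappa$ is an absolute constant. For every $\delta>0$ and all sufficiently small $s>0$, (6) holds w.h.p.*

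The proofs of Lemma 4, Proposition 5 and Theorem 7 are in Appendix B.

### 4.1 Recall below the threshold

The existence of equilibria reduces to a one-dimensional problem. Let $g\sim\mathcal N(0,1)$. We call a bounded measurable function $f$ an *$\alpha$-profile* if
$$\mathbb Ef(g)=1-\alpha,\qquad \big(\mathbb E[gf(g)]\big)^2>\alpha\,\mathbb E\big(1-f(g)\big)^2. \tag{7}$$

**Proposition 5.** *Let $\alpha\in(0,1)$, let $f$ be an $\alpha$-profile, and let $\mathcal I$ be a compact interval whose interior contains the closure of the range of $f$. Then w.h.p., for every pattern $\xi$, there is $u^\circ$ with $H(\xi-u^\circ)=\xi$ and $\xi_iu_i^\circ\in\mathcal I$ for all $i$.*

Correct signs require a positive profile. Take $f(g)=a\,g_+$ with $a=(1-\alpha)\sqrt{2\pi}$. Its mean is $1-\alpha$, and
$$\big(\mathbb E[gf]\big)^2-\alpha\,\mathbb E(1-f)^2=\frac{a^2}4-\alpha\Big(2\alpha-1+\frac{a^2}2\Big)=(1-2\alpha)\Big(\frac{a^2}4+\alpha\Big). \tag{8}$$
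This is positive exactly when $\alpha<1/2$. Now let $f_\varepsilon=\varepsilon+a_\varepsilon\min(g_+,1/\varepsilon)$, with $a_\varepsilon$ chosen to keep the mean equal to $1-\alpha$. Since $f_\varepsilon\to f$ in $L^2$, every $\alpha<1/2$ has a profile that is bounded below by a positive constant.

**Theorem 6.** *Let $\alpha\in(0,1/2)$. There are $b,B,\eta,T,\rho,c,C>0$, depending only on $\alpha$, such that for $\phi=\phi_{b,B,\eta}$ the following hold w.h.p., simultaneously for all patterns $\xi$.*

1. *With $h(t)=(1-t/T)_+$, the network recalls $\xi$ in time $C\log n$ from every cue that differs from $\xi$ in at most $\rho n$ positions.*
2. *The set $K_0$ is nonempty. With $h\equiv0$, the network recalls $\xi$ in time $C\log n$ from every initial state within distance $c\sqrt n$ of $K_0$.*

*Proof.* Fix $\varepsilon<1$ such that $f_\varepsilon$ is a profile. Take $b=\omega=\varepsilon/4$, and take $B$ so large that $(b+\omega,B-\omega)$ contains $1$ and the range of $f_\varepsilon$. Lemma 4 and Proposition 5 give Assumption 1 for every pattern. Take $\delta$ from Theorem 3, set $\eta=\delta^2$, and take $s\le\delta^2$ from Lemma 4.

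The second claim is the case $F=0$ of Theorem 3. For the first, $\xi\in K_1$ gives $N(0)\le4\rho n$. Moreover $F\le(2\sqrt\rho+1/T)\sqrt n$, and $F=0$ after time $T$. For small $\rho$ and large $T$, Theorem 3 gives $N(t)\le Cn\exp(-c(t-T))$ for $t\ge T$. ∎

### 4.2 Optimality

The next result applies to every activation, including discontinuous ones and ones that depend on the patterns. It also excludes equilibria whose crosstalk is merely small.

**Theorem 7.** *Let $\alpha\in(1/2,1)$. There is $c>0$ such that w.h.p. the following holds for every $\mu$ and every function $\sigma$. If $u=W\sigma(u)$ and $\operatorname{sign}(u)=\xi^\mu$, then*
$$\sum_{\nu\ne\mu}m_\nu^2>c\,m_\mu^2 .$$
*In particular, there is no super-retrieval state.*

The proof uses a duality between $\alpha$ and $1-\alpha$: a positive $(1-\alpha)$-profile yields a certificate of infeasibility at load $\alpha$. For $\alpha>1$ there is no super-retrieval state either. In that case any $p-1$ patterns span $\mathbb R^n$ w.h.p., so zero crosstalk forces $\sigma(u)=0$ and $u=0$.

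**Remark.** Non-monotonicity is necessary at every positive load. By (2), a super-retrieval state satisfies $u_i+(p/n)\sigma(u_i)=m_\mu\xi_i$. If $\sigma$ is nondecreasing, the left side is injective in $u_i$, so $\sigma(u)$ is a nonzero vector in $\operatorname{span}\{\xi,\mathbf 1\}$. W.h.p. no such vector is orthogonal to all the other patterns.

**Relationship with existing estimates.** The values $0.32$, $0.36$ and $0.398$ quoted in Section 1 concern specific activations and do not conflict with Theorem 6. The theorem shows that the upper estimate $0.5$ of Yoshizawa et al. (1993) can be approached by a network that also corrects errors.

## 5 Recall from Instantaneous Cues

We now set $h\equiv0$, so that the cue enters only through $u(0)=x$. At lower loads the shoulders are unnecessary and the activation can be given explicitly. The proofs are in Appendix C.

**Theorem 8 (Arbitrary errors).** *Let $0<\alpha\le1/6$ and $\phi=\phi_{1/3,\,5/3}$. W.h.p. the network recalls every pattern in time $O(\log n)$ from every cue that differs from it in at most $10^{-8}(6\alpha)^2n$ positions.*

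We have not optimized this radius. At smaller loads the network tolerates much more noise.

**Theorem 9 (Random errors).** *There is an absolute constant $c_0>0$ with the following property. Let $0\le\rho<1/2$, $0<\alpha\le c_0(1-2\rho)^2$ and $\phi=\phi_{3/4,\,3/2}$. Let $S_0$ be a set of at most $\rho n$ positions chosen independently of the patterns. W.h.p. the network recalls every pattern in time $O(\log n)$ from the cue obtained by flipping its bits in $S_0$.*

## 6 Conclusion

A non-monotonic activation lets a Hebbian network recall linearly many patterns without error, and the threshold load for super-retrieval is $1/2$. Three questions remain. For loads between $1/6$ and $1/2$, our recall guarantee from binary cues needs the cue to fade, and the threshold for instantaneous cues is unknown. Theorem 7 does not exclude correctly signed equilibria with substantial crosstalk. Finally, our proofs use the exact slope $-n/p$, and it would be useful to know how recall degrades when the slope or the weights are perturbed.

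## Appendix A. Proof of Theorem 3

In this proof, $C_0$ denotes constants that depend only on $\Lambda,\kappa,b$, and in particular not on $\delta$. The constants $c,C$ may depend on all the parameters. Note that $\|J\|\le\Lambda$.

Let $t_1$ be the first time at which $\|d\|^2\ge snb^2/4$. We work on $[0,t_1)$ and show at the end that $t_1=\infty$. All the functions below are locally Lipschitz in $t$, and derivatives are taken almost everywhere. Write $y=y_{h(t)}(u(t))$.

**Step 1: the error is nearly sparse.** Define
$$D=\sum_id_i|e_i|,\qquad \Phi(u)=\sum_i\int_1^{\xi_iu_i}(\phi(z)-1)\,dz .$$
Then $\nabla\Phi=e$. Since $\phi$ is nondecreasing and $cd_i\le|e_i|\le(2/b)d_i$,
$$0\le\Phi\le D,\qquad\|e\|^2\le\tfrac2bD,\qquad\|d\|^2\le CD,\qquad\langle u-u^*,e\rangle\ge D \tag{9}$$
for every $u^*$ in the box.

Split $e=e'+e''$, where $e'$ keeps the coordinates with $d_i>b/2$. There are at most $sn$ of these. On the other coordinates $|e_i|=\delta^2d_i$, so $\|e''\|^2\le\delta^2D$. Applying (6) to the sparse parts and using $s\le\delta^2$, we obtain for any two times $t,t'$
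$$|\langle e(t),Je(t')\rangle|\le C_0\delta\sqrt{D(t)D(t')},\qquad\|e\|_1\le C_0\delta\sqrt{nD}. \tag{10}$$

**Step 2: the auxiliary oscillator.** Let $z,\zeta\in\mathbb R^n$ and $\bar D\in\mathbb R$ start from zero and solve
$$\dot z=e-Hz,\qquad\dot\zeta=e-\zeta,\qquad\dot{\bar D}=D-\bar D .$$
Put $r=\zeta-z$ and $q=Hz-\zeta$. Direct differentiation gives
$$\dot r=q,\qquad\dot q=Je-(I+H)q-Hr .$$
Hence the energy $R=\frac12\|q\|^2+\frac12r^THr$ satisfies
$$\dot R=\langle q,Je\rangle-q^T(I+H)q\le\langle q,Je\rangle-\|q\|^2. \tag{11}$$

By (4), $\dot y=-Hy+JPe+f$, where $f=hP(x-\xi)-\dot hH^+\xi$ and $\|f\|\le\Lambda F$. The vector $\tilde y=y-JPz$ lies in the range of $H$ and solves $\dot{\tilde y}=-H\tilde y+f$. Consequently,
$$Hy=J(q+\zeta)+H\tilde y,\qquad \frac d{dt}\|\tilde y\|^2\le-\frac{\|\tilde y\|^2}\Lambda+C_0F^2. \tag{12}$$

We have $\zeta(t)=\int_0^t\exp(t'-t)\,e(t')\,dt'$. By Cauchy–Schwarz, $\int_0^t\exp(t'-t)\sqrt{D(t')}\,dt'\le\sqrt{\bar D(t)}$. So (10) gives
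$$|\langle e,J(e-\zeta)\rangle|\le C_0\delta(D+\bar D),\qquad\|\zeta\|_1\le C_0\delta\sqrt{n\bar D}. \tag{13}$$

The spread condition yields
$$\|P\zeta\|\le\kappa\|P\zeta\|_1/\sqrt n\le\kappa\big(\|\zeta\|_1/\sqrt n+\|P^\perp\zeta\|\big).$$
Since $P^\perp\zeta=-P^\perp q$, we get $\|\zeta\|\le C_0(\|q\|+\delta\sqrt{\bar D})$. The same bound holds for $Pz=H^+(q+\zeta)$. Therefore
$$\|y\|^2+R\le C_0\big(\|q\|^2+\delta^2\bar D+\|\tilde y\|^2\big). \tag{14}$$

**Step 3: two differential inequalities.** By (4) and (12),
$$\dot\Phi=\langle e,\dot u\rangle=-\langle e,Jq\rangle+\langle e,J(e-\zeta)\rangle+\langle e,\,h(x-\xi)-H\tilde y\rangle .$$
The first term cancels against (11). Using (9) and (13), we get
$$\frac d{dt}(\Phi+R)\le-\|q\|^2+C_0\delta(D+\bar D)+C_0\sqrt D\,\big(F+\|\tilde y\|\big). \tag{15}$$

Next let $u^*$ be the point of $K_{h(t)}$ nearest to $u(t)$, and let $w=u-u^*$. Then $Pw=y$. By Proposition 2, $\operatorname{dist}(u^*,K_{h'})\le C\sqrt n\,|h'-h(t)|$ for every $h'\in[0,1]$. Hence $\dot N\le2\langle w,\dot u\rangle+CF\sqrt N$. By (4) and (9),
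$$\langle w,\dot u\rangle\le-y^THy+\langle Hy,e\rangle-D+F\sqrt N .$$
Since $2\langle Hy,e\rangle\le D+C_0\|y\|^2$, (14) gives
$$\dot N\le-D+C_0\big(\|q\|^2+\delta^2\bar D+\|\tilde y\|^2\big)+CF\sqrt N. \tag{16}$$

**Step 4: the Lyapunov function.** Fix one value $C_0\ge1$ for which (12), (15) and (16) hold. Set $\beta=1/(2C_0)$ and $\delta=\beta/(16C_0)$, and define
$$L=\Phi+R+\beta N+\tfrac\beta4\bar D+M\|\tilde y\|^2 ,$$
where $M$ is a constant. The last term of (15) is at most $\frac\beta4D+\frac{2C_0^2}\beta(F^2+\|\tilde y\|^2)$. For $M$ large enough, adding the inequalities gives
$$\dot L\le-\tfrac12\|q\|^2-\tfrac{7\beta}{16}D-\tfrac\beta8\bar D-\|\tilde y\|^2+C\big(F^2+F\sqrt N\big).$$

By Proposition 2, (9) and (14), we have $L\le C(\|q\|^2+D+\bar D+\|\tilde y\|^2)$. We also have $N\le L/\beta$. Young's inequality then yields
$$\dot L\le-cL+CF^2 .$$

At time zero, $R=\bar D=0$ and $\tilde y=y$. Since $\|y\|^2\le N$ and $\Phi\le D\le(2/b)N$, we have $L(0)\le CN(0)$. Grönwall's inequality gives the claimed bound on $[0,t_1)$. If $c_1$ is small enough, this bound keeps $\|d\|^2\le N\le snb^2/8$. By continuity, $t_1=\infty$. ∎

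## Appendix B. Proofs for Section 4

### B.1 Tools from random matrix theory

A *sign matrix* has independent uniform $\pm1$ entries, and a *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. We use the following known results.

- **(T1)** (Rudelson and Vershynin, 2009, Theorem 1.1.) For an $n'\times m$ sign matrix with $n'\ge m$ and any $t>0$, the smallest singular value is at most $t(\sqrt{n'}-\sqrt{m-1})$ with probability at most $(Ct)^{n'-m+1}+\exp(-cn')$. The constants are absolute.
- **(T2)** (Bai and Yin, 1993.) If $p/n\to\alpha\in(0,1)$, the extreme singular values of an $n\times p$ sign or Gaussian matrix, divided by $\sqrt n$, converge in probability to $1\pm\sqrt\alpha$.
- **(T3)** (Baraniuk et al., 2008.) For each $\delta\in(0,1)$ there is $c>0$ such that, if $k\le n/2$ and $k\log(n/k)\le cp$, then $\max_{|S|\le k}\|J_{SS}\|\le\delta$ with probability at least $1-2\exp(-cp)$.
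- **(T4)** (Talagrand, 1995.) A convex $1$-Lipschitz function of independent uniform signs deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2)$.
- **(T5)** (Gordon, 1988.) Let $V\subset\mathbb R^n$ be compact, and let $G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$, $g'\in\mathbb R^m$, $g_0\in\mathbb R$ be independent and standard Gaussian. For every $t$,
$$\mathbb P\Big(\min_{\|\theta\|=1}\max_{v\in V}\big[v^TG\theta+g_0\|v\|\big]\ge t\Big)\ge\mathbb P\Big(\min_{\|\theta\|=1}\max_{v\in V}\big[\langle g,v\rangle+\|v\|\langle g',\theta\rangle\big]\ge t\Big).$$

We also use an elementary fact. If $S$ indexes the $k$ largest coordinates of $v$ in absolute value, then
$$\|v_{S^c}\|\le\|v\|_1/\sqrt k. \tag{17}$$

**Proof of Lemma 4.** The spectrum condition follows from (T2), and (6) follows from (T3).

Let $k=\lfloor s_0n\rfloor$ for a small constant $s_0>0$. By (T1) and a union bound, w.h.p. every $\Xi_{S^c}$ with $|S|=k$ has smallest singular value at least $c\sqrt n$. Since $\|\Xi\|\le2\sqrt n$ w.h.p., every $v=\Xi\theta$ satisfies $\|v\|\le C\|v_{S^c}\|$ for all such $S$. The spread condition now follows from (17). For $\alpha\le1/4$, the constants in this argument are absolute. ∎

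**Lemma 10.** *Let $f$ be an $\alpha$-profile and let $\mathcal I$ be as in Proposition 5. Let $G$ be an $n\times m$ Gaussian matrix with $m/n\to\alpha$, and let $a_n\to\alpha$. Then w.h.p. $\ker G^T$ meets*
$$V=\Big\{v\in\mathbb R^n:\ 1-v_i\in\mathcal I\ \ \forall i,\ \ \sum_iv_i=a_nn\Big\}.$$

*Proof.* Replacing $f(g)$ by $f(-g)$ if necessary, assume that $\mathbb E[gf]<0$. In (T5), take $v_i=1-f(g_i)+\Delta$, where $\Delta$ makes the sum equal to $a_nn$. By the law of large numbers, $\Delta\to0$ in probability, so $v\in V$ w.h.p. Moreover,
$$\frac{\langle g,v\rangle-\|v\|\|g'\|}n\ \to\ |\mathbb E[gf]|-\sqrt{\alpha\,\mathbb E(1-f)^2}>0 .$$
On $V$, the term $g_0\|v\|$ is of order $\sqrt n$. So (T5) shows that w.h.p. $\max_{v\in V}\langle G^Tv,\theta\rangle>0$ for every unit vector $\theta$. Thus no hyperplane separates the compact convex set $G^TV$ from the origin, and $0\in G^TV$. ∎

**Lemma 11.** *Fix $R>0$. Let $m_1,m_2\le n$, and let $\mathcal V\subset[-R,R]^{m_1}\times[-R,R]^{m_2}$ be compact and nonempty. For an $m_2\times m_1$ matrix $A$, put*
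$$\mathcal M(A)=\min_{(v,z)\in\mathcal V}\|Av/\sqrt n-z\|^2 .$$
*If $A$ is a sign matrix and $G$ is Gaussian, then for each $\varepsilon>0$ and all large $n$,*
$$\mathbb P\big(\mathcal M(A)>\mathbb E\mathcal M(G)+\varepsilon n\big)\le\exp(-cn),\qquad c=c(R,\varepsilon)>0 .$$

*Proof.* Write $r_j=(Av)_j/\sqrt n-z_j$. We first compare the expectations.

Replace $\mathcal V$ by an $\varepsilon'$-net in $\ell_\infty$ of size at most $(2R/\varepsilon'+1)^{2n}$. This changes $\mathcal M(A)$ by at most $C\varepsilon'(\|A\|^2+n)$, whose mean is $O(\varepsilon'n)$ for both ensembles. Next replace the minimum over the net by
$$\mathcal M_\beta=-\frac1\beta\log\sum_{(v,z)}\exp\Big(-\beta\sum_jr_j^2\Big).$$
For a large constant $\beta$, this changes the value by at most $\varepsilon'n$.

Let $\langle\cdot\rangle$ denote the average under the corresponding Gibbs measure, and let $\langle\cdot\rangle_j$ denote the average with the term $r_j^2$ removed. The first three derivatives of $\sum_jr_j^2$ in $A_{ji}$ are $2r_jv_i/\sqrt n$, $2v_i^2/n$ and $0$. Hence
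$$\big|\partial_{A_{ji}}^3\mathcal M_\beta\big|\le Cn^{-3/2}\big(1+\langle|r_j|^3\rangle\big)\le Cn^{-3/2}\big(1+\langle|r_j|^3\rangle_j\big).$$
The second step is Chebyshev's association inequality, since $\exp(-\beta r_j^2)$ decreases in $|r_j|$.

The measure $\langle\cdot\rangle_j$ does not depend on row $j$. For fixed $(v,z)$, the third moment of $r_j$ is bounded whenever the entries of that row are independent signs, Gaussians or zeros. Moving $A_{ji}$ from $0$ to $a$ changes $r_j$ by at most $R|a|/\sqrt n$.

Now replace the entries by Gaussians one at a time, expanding to third order around $A_{ji}=0$. The first two moments match, so each replacement changes $\mathbb E\mathcal M_\beta$ by $O(n^{-3/2})$. The total change is $O(\sqrt n)$. Since $\varepsilon'$ was arbitrary, $\mathbb E\mathcal M(A)=\mathbb E\mathcal M(G)+o(n)$.

For concentration, let $\mathcal M^{(j)}$ be the minimum with $r_j^2$ omitted, and choose a minimizer $(v,z)$ that depends only on the other rows. Then
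$$0\le\mathcal M-\mathcal M^{(j)}\le r_j(v,z)^2 .$$
Given the other rows, the right side is sub-exponential with a constant depending only on $R$. So the Doob martingale that reveals the rows has uniformly sub-exponential conditional increments. Bernstein's inequality for martingales completes the proof. ∎

Since $\mathcal M(G)\le C(\|G\|^2+n)$, events of vanishing probability contribute $o(n)$ to $\mathbb E\mathcal M(G)$. Below, $\Xi_{-\mu}$ is $\Xi$ without column $\mu$, and $A=\operatorname{diag}(\xi)\Xi_{-\mu}$. This is an $n\times(p-1)$ sign matrix.

### B.2 Proof of Proposition 5

Choose a compact interval $\mathcal I'$ in the interior of $\mathcal I$ that still satisfies the hypothesis. Define $V$ as in Lemma 10, using $\mathcal I'$ and $a_n=p/n$.

Apply Lemma 11 to $A^T$ with $\mathcal V=V\times\{0\}$. By Lemma 10, the Gaussian expectation is $o(n)$. A union bound shows that for any fixed $\varepsilon>0$, w.h.p., for every $\mu$ there is $v\in V$ with $\|A^Tv\|\le\varepsilon n$.

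Let $u'=\xi-\xi\circ v$. Since $\sum_iv_i=p$,
$$H(\xi-u')=\xi+\Xi_{-\mu}A^Tv/p .$$
Hence $\|y_0(u')\|\le C\varepsilon\sqrt n$. By (5), a correction of $\ell_\infty$ norm at most $C\varepsilon$ makes $y_0$ vanish. For small $\varepsilon$, the corrected point $u^\circ$ has all $\xi_iu^\circ_i$ in $\mathcal I$. ∎

### B.3 Proof of Theorem 7

**The certificate.** Since $1-\alpha<1/2$, Section 4.1 provides a $(1-\alpha)$-profile with an associated interval $\mathcal I=[b_0,B_0]$, where $b_0>0$. Let
$$Z=\Big\{z\in\mathbb R^n:\ 1-z_i\in\mathcal I\ \ \forall i,\ \ \sum_iz_i=n-p\Big\}.$$
Let $G$ be an $n\times(p-1)$ Gaussian matrix. Its range is a uniformly random subspace of codimension $n-p+1$. By Lemma 10, it meets $Z$ w.h.p.

On this event, let $z$ be the point of least norm in the intersection, and put $\theta=\sqrt n\,G^+z$. By (T2), w.h.p. $\|G\|\le2\sqrt n$ and $\|\theta\|\le C\sqrt n$. For orthogonal $O$, the map $G\mapsto GO$ preserves these events and sends $\theta$ to $O^T\theta$. So, conditionally on them, $\theta$ is rotation invariant and $\mathbb E\sum_j\theta_j^4\le Cn$.

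Clipping the coordinates of $\theta$ to $[-R,R]$ therefore moves it by a mean squared distance of at most $Cn/R^2$. With $\mathcal V=[-R,R]^{p-1}\times Z$, we get $\mathbb E\mathcal M(G)\le Cn/R^2+o(n)$.

Fix a small $\varepsilon>0$ and take $R$ large. By Lemma 11, w.h.p., for every $\mu$ there are $z\in Z$ and $\theta$ with
$$\|\Xi_{-\mu}\theta/\sqrt n-\xi\circ z\|\le\varepsilon\sqrt n. \tag{18}$$
By (T2), $\|\theta\|\le C\sqrt n$. From here on, constants do not depend on $\varepsilon$.

**The contradiction.** Let $a=\sigma(u)$ and $m=\Xi^Ta/n$, so that $u=\Xi m-(p/n)a$. If $m=0$, then $\langle u,\xi\rangle=0$, which contradicts $\operatorname{sign}(u)=\xi$. So we may rescale $u,a,m$ to have $\|m\|=1$. Suppose that $\|m_{-\mu}\|\le\varepsilon$. Then $\|\Xi m-m_\mu\xi\|\le C\varepsilon\sqrt n$, and
$$\|u\|_1=\langle u,\xi\rangle=(n-p)m_\mu+O(\varepsilon n). \tag{19}$$
For small $\varepsilon$, this forces $m_\mu\ge1/2$. It also gives $\|a\|_1\le Cn$.

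We next bound $\|a\|$. Let $S$ index the $k$ largest coordinates of $a$, where $k$ is a constant fraction of $n$ for which (T3) holds with $\delta=1/2$. By (17), $\|a_{S^c}\|\le C\sqrt n$. By (T3),
$$\|a_S\|\le\sqrt{2/p}\,\|\Xi^Ta_S\|\le\sqrt{2/p}\,\big(n+\|\Xi\|\|a_{S^c}\|\big)\le C\sqrt n .$$

Now (18) gives $\langle a,\xi\circ z\rangle=\sqrt n\langle m_{-\mu},\theta\rangle+O(\varepsilon n)=O(\varepsilon n)$. Therefore
$$\langle u,\xi\circ z\rangle=(n-p)m_\mu+O(\varepsilon n).$$
On the other hand, $\langle u,\xi\circ z\rangle=\sum_i|u_i|z_i\le(1-b_0)\|u\|_1$. Together with (19), this gives $b_0(n-p)/2\le C\varepsilon n$, which is false for small $\varepsilon$. Hence $\|m_{-\mu}\|>\varepsilon\|m\|\ge\varepsilon|m_\mu|$. ∎

## Appendix C. Proofs for Section 5

The function $f(g)=1-2\alpha\mathbf 1\{g<0\}$ satisfies (7) when $\alpha<1/\pi$. By Lemma 4 and Proposition 5, Assumption 1 therefore holds w.h.p. in both theorems, with $\omega=1/8$, provided $c_0$ is small. So Proposition 2 holds with an absolute constant.

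We also need a sharp tail bound for submatrices. For $|S|=k$ and $t>0$,
$$\mathbb P\big(\|\Xi_S\|\ge\sqrt p+\sqrt k+t\big)\le2k\exp(-t^2/2). \tag{20}$$
To prove it, note that every mixed moment of independent signs is nonnegative and at most the corresponding Gaussian moment. So for a $k\times p$ Gaussian matrix $G$ and $\lambda>0$,
$$\mathbb E\exp(\lambda\|\Xi_S\|)\le2\,\mathbb E\operatorname{tr}\cosh\Big(\lambda\sqrt{\Xi_S\Xi_S^T}\Big)\le2\,\mathbb E\operatorname{tr}\cosh\Big(\lambda\sqrt{GG^T}\Big)\le2k\,\mathbb E\exp(\lambda\|G\|).$$
Gaussian concentration and $\mathbb E\|G\|\le\sqrt p+\sqrt k$ bound the last expectation by $\exp(\lambda(\sqrt p+\sqrt k)+\lambda^2/2)$. Markov's inequality with $\lambda=t$ gives (20).

### C.1 Proof of Theorem 8

Put $\ell=6\alpha\sqrt n$ and $k=\lfloor5\cdot10^{-5}\ell^2\rfloor$. The cue satisfies $\|x-\xi\|^2\le4\cdot10^{-8}\ell^2$.

**Step 1: dissipation on sparse errors.** By (T2), w.h.p. the nonzero eigenvalues of $H$ are at least $2$, because $(\sqrt6-1)^2>2.1$. The limit of
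$$\frac{\sqrt k+\sqrt{2k(1+\log(n/k))}}{\sqrt p}$$
is increasing in $\alpha$ and is below $0.099$ at $\alpha=1/6$. By (20) and a union bound, w.h.p. every $|S|\le k$ satisfies $\|H_{SS}\|\le1.21$, and hence $\|P_{SS}\|\le0.605$.

Completing the square gives $-\frac{79}{80}w^THw+w^THe\le\frac{20}{79}e^THe$. Also $\frac{20}{79}\cdot1.21<\frac13-\frac1{40}$. So for every $w$ and every $k$-sparse $e$,
$$\langle w,-Hw+Je\rangle\le-\tfrac1{40}\big(\|Pw\|^2+\|e\|^2\big)+\tfrac13\|e\|^2-\langle w,e\rangle. \tag{21}$$
Since $\phi$ is nondecreasing and $3$-Lipschitz,
$$\langle u-u',e(u)\rangle\ge\tfrac13\|e(u)\|^2\quad\text{for every }u'\text{ in the box}. \tag{22}$$

**Step 2: a reference curve.** Let
$$a(t)=(I-\exp(-tH))H^+\xi,\qquad v(t)=\xi-a(t).$$
Then $\dot v=-Hv+J\xi$, $v(0)=\xi$ and $v(\infty)=\xi-H^+\xi$. We claim that w.h.p., for all patterns and all $t\in[0,\infty]$,
$$\operatorname{dist}\big(a(t),[-\tfrac35,\tfrac35]^n\big)\le10^{-4}\ell,\qquad\|d(v(t))\|=\operatorname{dist}\big(a(t),[-\tfrac23,\tfrac23]^n\big)\le1.5\cdot10^{-5}\ell. \tag{23}$$

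The matrix $H_0=H-\xi\xi^T/p$ is independent of $\xi$. Since $H^+\xi$ is column $\mu$ of $p\,\Xi(\Xi^T\Xi)^{-1}$,
$$\langle\xi,H^+\xi\rangle=p,\qquad\|H^+\xi\|^2=\frac{p^2}{\operatorname{dist}(\xi,\operatorname{range}H_0)^2}.$$
By (T4), the denominator is $n-p+o(n)$ for all patterns w.h.p.

Now $\dot a=\xi-Ha=\vartheta(t)\xi-H_0a$, where $\vartheta(t)=\xi^T\exp(-tH)H^+\xi/p\ge0$. With $M_\tau=\exp(-\tau H_0)$, this gives
$$a(t)=\int_0^t\vartheta(t')M_{t-t'}\xi\,dt',\qquad\int_0^\infty\vartheta=\frac{\|H^+\xi\|^2}p\le\frac{6\alpha}5+o(1).$$
Thus $a(t)$ is within $o(\sqrt n)$ of $6\alpha/5$ times the convex hull of $0$ and the vectors $M_\tau\xi$. By convexity and $6\alpha\le1$, for $L\ge1$,
$$\operatorname{dist}\big(a(t),[-\tfrac L5,\tfrac L5]^n\big)\le\frac{6\alpha}5\sup_\tau\operatorname{dist}\big(M_\tau\xi,[-L,L]^n\big)+o(\sqrt n). \tag{24}$$

Fix $M=M_\tau$ and condition on it. Since $0\preceq M\preceq I$, we have $\sum_{j\ne i}M_{ij}^2\le M_{ii}(1-M_{ii})$. By the AM–GM inequality,
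$$(L-M_{ii})^2=\big(L(1-M_{ii})+(L-1)M_{ii}\big)^2\ge4L(L-1)M_{ii}(1-M_{ii}).$$
Hoeffding's inequality then gives $\mathbb P(|(M\xi)_i|>L)\le2\exp(-2L(L-1))$. Integrating this tail,
$$\mathbb E\operatorname{dist}\big(M\xi,[-L,L]^n\big)^2\le n\Delta(L)^2,\qquad\Delta(L)=\frac{\exp(-L(L-1))}{2L-1}.$$

This distance is a convex $1$-Lipschitz function of $\xi$, so (T4) applies. By interlacing, the spectrum of $H_0$ lies in $\{0\}\cup[2,\Lambda]$. Hence a finite grid of values of $\tau$, independent of $n$, approximates all the $M_\tau$ in operator norm to any prescribed accuracy. A union bound over the grid and the patterns bounds (24) by $\ell\Delta(L)/5+o(\sqrt n)$. Finally, $\Delta(3)/5<9.92\cdot10^{-5}$ and $\Delta(10/3)/5<1.48\cdot10^{-5}$. This proves (23).

Call a state $u$ *good* if $\|u-v(t)\|\le3.7\cdot10^{-4}\ell$ for some $t\in[0,\infty]$. For such a state, $\xi-u$ is within $4.7\cdot10^{-4}\ell$ of $[-\frac35,\frac35]^n$. Each coordinate with $d_i>0$ lies more than $1/15$ outside $[-\frac35,\frac35]$. There are at most $(15\cdot4.7\cdot10^{-4}\ell)^2\le k$ such coordinates, so $d(u)$ and $e(u)$ are $k$-sparse.

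**Step 3: following the curve.** Let $w=u-v$, so that $\dot w=-Hw+Je$. Applying (22) at the point of the box nearest to $v$ gives $\frac13\|e\|^2-\langle w,e\rangle\le\|d(v)\|\|e\|$. While $u$ is good, (21) yields
$$\frac d{dt}\|w\|^2\le-\tfrac1{20}\|e\|^2+2\|d(v)\|\|e\|\le20\|d(v)\|^2 .$$
For $t\le6$ this gives
$$\|w(t)\|^2\le\big(4\cdot10^{-8}+120\,(1.5\cdot10^{-5})^2\big)\ell^2<(2.6\cdot10^{-4}\ell)^2 .$$
By continuity, $u$ stays good on $[0,6]$. In addition, $\|v(6)-v(\infty)\|\le\exp(-12)\|H^+\xi\|\le10^{-5}\ell$.

**Step 4: convergence.** Let $u^*$ minimize $\|u'-v(\infty)\|+2\|d(u')\|$ over $u'\in v(\infty)+\ker H$. By (23), $\|u^*-v(\infty)\|\le3\cdot10^{-5}\ell$, so $u^*$ is good.

Suppose that $d(u^*)\ne0$. The gradient of $\|d(\cdot)\|$ at $u^*$ is then a $k$-sparse unit vector. Its projection onto $\ker H$ has norm at least $\sqrt{0.395}>1/2$. Moving against this projection lowers the objective, which is a contradiction. Hence $u^*\in K_0$.

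We have $\|u(6)-u^*\|\le3\cdot10^{-4}\ell$, and every state within $3.4\cdot10^{-4}\ell$ of $u^*$ is good. By (21) and (22), $\|u(t)-u^*\|$ does not increase inside this ball. So $u(t)$ is good for all $t\ge6$. Applying (21) and (22) at the point of $K_0$ nearest to $u(t)$, and then Proposition 2, we obtain
$$\dot N\le-\tfrac1{20}\big(\|y_0\|^2+\|e\|^2\big)\le-cN. \qquad ∎$$

### C.2 Proof of Theorem 9

Put $\gamma=1-2\rho$. Until the last paragraph, all constants are absolute.

Choose $s$ and $c_0$ small. By (T2), w.h.p. the singular values of $\Xi/\sqrt n$ lie in $[0.99,1.01]$, and the nonzero eigenvalues of $H$ exceed $1$. Since $\|\Xi_S\|^2\le\|\Xi_{S_0}\|^2+\|\Xi_{S\setminus S_0}\|^2$, (20) shows that w.h.p. $\|\Xi_S\|^2\le0.58n$ whenever $|S\setminus S_0|\le sn$. For these sets, $\|P_{SS}\|\le0.6$. Call a vector *admissible* if it is supported on such a set.

**Step 1: a tracking estimate.** Suppose that
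$$\dot v=-Hv+J\phi(v)+Hf,\qquad Pf=f,\qquad\|f\|\le\varepsilon .$$
Put $w=u-v$ and $\hat e=\phi(u)-\phi(v)$. We claim that, as long as $\hat e$ stays admissible,
$$\|w(t)\|\le C\big(\|w(0)\|+\varepsilon\sqrt{1+t}\big). \tag{25}$$

We have $\dot w=-Hw+J\hat e-Hf$. Since $\phi$ is nondecreasing and $\frac43$-Lipschitz, $\langle w,\hat e\rangle\ge\frac34\|\hat e\|^2$. Let $Q=P^\perp+H^+$, so that $Q\preceq I$. Using $\|P\hat e\|^2\le0.6\|\hat e\|^2$,
$$\langle Qw,-Hw+J\hat e\rangle=-\|Pw\|^2+\langle Pw,(2I-H^+)P\hat e\rangle-\langle w,\hat e\rangle\le-\tfrac1{20}\big(\|Pw\|^2+\|\hat e\|^2\big). \tag{26}$$
The forcing adds at most $\varepsilon\|Pw\|$. Hence $\|P^\perp w(t)\|^2\le w^TQw\le\|w(0)\|^2+10\varepsilon^2t$.

For the other component, admissibility gives $\|\hat e\|\le\frac43(\sqrt{0.6}\,\|Pw\|+\|P^\perp w\|)$. Therefore
$$\frac12\frac d{dt}w^TH^+w\le-\|Pw\|^2+\|Pw\|\big(\|P\hat e\|+\varepsilon\big)\le-\|Pw\|\Big(\tfrac15\|Pw\|-2\|P^\perp w\|-\varepsilon\Big).$$
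The nonzero eigenvalues of $H^+$ are within a factor of $2$ of one another. It follows that $\|Pw(t)\|\le C(\|w(0)\|+\sup_{t'\le t}\|P^\perp w(t')\|+\varepsilon)$, which proves (25).

**Step 2: a reference curve.** Let $\lambda=|S_0|/(n-|S_0|)$, so that $1-\lambda\ge\gamma$. Let $\chi(z)=\phi(z)-z$. On $[-1,\frac34]$ we have $|\chi|\le\frac14$ and $\chi'\in\{-1,\frac13\}$ almost everywhere. Define the scalar $z(t)$ by
$$\big(1-\lambda\chi'(z)\big)\dot z=1-\phi(z),\qquad z(0)=-1 .$$
Then $z$ stays in $[-1,\frac34]$ and $\frac12(\frac34-z)\le\dot z\le3$. Hence $\frac34-z(t)\le2\exp(-t/2)$. Set
$$v_i=\xi_iz\quad(i\in S_0),\qquad v_i=\xi_i\big(1+\lambda\chi(z)\big)\quad(i\notin S_0).$$
Thus $v(0)=x$. For $i\notin S_0$, the number $\xi_iv_i$ lies in the plateau $[\frac34,\frac32]$, at distance at least $\gamma/4$ from its ends. For $t\ge2$ we have $z\ge0$, and this distance is at least $1/4$.

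By construction,
$$\phi(v)-v=\chi(z)\,a,\qquad\dot v+\phi(v)=\big(\dot z+\phi(z)\big)\xi,\qquad\text{where }a=\xi\circ(\mathbf 1_{S_0}-\lambda\mathbf 1_{S_0^c}).$$
So $v$ has the form required in Step 1, with $f=(\dot z+\phi(z))H^+\xi-\chi(z)Pa$.

The vector $a$ has norm at most $\sqrt n$, is orthogonal to $\xi$, and is independent of the other patterns. By (T4), w.h.p. $\|\Xi^Ta\|\le2\sqrt{pn}$ for every pattern. Hence $\|f\|\le C\sqrt{\alpha n}$.

**Step 3: convergence.** Fix $T\ge2$. The vector $\hat e$ is admissible whenever $\|w\|\le\gamma\sqrt{sn}/4$. Recall that $\alpha\le c_0\gamma^2$. If $c_0$ is small in terms of $T$, then (25) and continuity give
$$\|w(t)\|\le C\sqrt{\alpha(1+T)n}\qquad\text{for }t\le T .$$

At time $T$ we have $\|d(u)\|\le\|w\|+2\exp(-T/2)\sqrt n$ and
$$y_0(u)=Pw-\chi(z)Pa+P(\phi(v)-\xi)+H^+\xi .$$
By Proposition 2, there is $u^*\in K_0$ with
$$\|u(T)-u^*\|+\|v(T)-u^*\|\le C\Big(\sqrt{c_0(1+T)}+\exp(-T/2)\Big)\sqrt n .$$

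Every state $u$ within $\sqrt{sn}/4$ of $v(T)$ has an admissible $e(u)$. Apply (25) from time $T$ with the constant curve $u^*$ and $f=0$. If we first choose $T$ large and then $c_0$ small, $u(t)$ stays within this distance of $v(T)$ for all $t\ge T$.

Finally, let $N_Q=\min_{u'\in K_0}(u-u')^TQ(u-u')$, so that $N/\Lambda\le N_Q\le N$. For $t\ge T$, (26) and Proposition 2 give
$$\dot N_Q\le-\tfrac1{10}\big(\|y_0\|^2+\|e\|^2\big)\le-cN_Q .$$
Thus $N$ decays exponentially, and the network recalls $\xi$ in time $O(\log n)$. ∎
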